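# Nonparametric Identification of Classical Measurement Error Models From a Single Moment Restriction When the Regressors Are Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric corrections for covariate measurement error that use no side information usually require the regression error to be independent of the true regressor. We show that, when the true regressors are bounded below, one nonlinear restriction on finitely many conditional moments of the outcome can replace this independence. Constant variance is such a restriction. So are a quasi-likelihood variance function, constant skewness, and a three-category ordered probit. We assume that the support is star-shaped about an unknown lower corner, that the density is a power law times a smooth positive function near that corner, and that the conditional moments are continuous, and smooth near the corner. Under an explicit curvature condition, the regression function and the distributions of the regressors and of their errors are then identified. With constant variance, the condition holds whenever the regression is strictly increasing in each regressor, with nonzero slopes at the corner. Any number of regressors may be mismeasured, and their errors may have any mean-zero joint distribution. With one regressor and analytic conditional moments, the power law can be dropped and curvature is needed only at the endpoint; the regression is then identified up to a shift. Examples show that neither the restriction nor the lower bound can simply be removed. We also give an estimator that does not model the error distribution and is consistent over compact parameter spaces.

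KEY WORDS: Errors-in-variables; Heteroscedasticity; Quasi-likelihood; Volterra equation.

## 1. INTRODUCTION

When a regressor is mismeasured and the data contain no instrument, replicate or validation sample, a correction must come from restrictions on the model. Since Geary (1942) and Reiersøl (1950), the standard restriction has been mutual independence of the true regressor, the measurement error and the regression error. Schennach and Hu (2013) carried this approach to nonparametric regression on one regressor. They observed that some restriction is unavoidable, and doubted that many could match the simplicity of independence.

Independence of the regression error is, however, hard to defend. It fails for counts, for ordered responses, and for any outcome whose spread changes with its mean. We ask how little of it is needed, in the following setting.

**Model 1.** We observe an outcome $y$ and a vector $x\in\mathbb R^d$ such that
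$$x=x^*+\Delta x,\qquad E[T(y)\mid x^*,\Delta x]=m(x^*).$$
Here $T$ is a known function with values in $\mathbb R^J$ and $E|T(y)|<\infty$. The function $m$ and the distributions of $x^*$ and $\Delta x$ are unknown.

**Assumption 1.** The variables $x^*$ and $\Delta x$ are independent. The function $m$ takes values in an open convex set on which a known real $C^\infty$ function $\Psi$ is defined, and $\Psi(m(x^*))$ equals a constant, which may be unknown.

For instance, $T(y)=(y,y^2)$ and $\Psi(m)=m_2-m_1^2$ express constant conditional variance. The regression function is then $g=m_1$. Nothing is assumed about the other features of $y$ given $x^*$.

Earlier work without side information gives up generality in other directions. Lewbel (1997, 2012) uses moment restrictions and heteroscedasticity in linear models. Chen, Hu, and Lewbel (2009) treat discrete regressors. Ben-Moshe, D'Haultfœuille, and Lewbel (2017) exploit additional, correctly measured covariates. Ben-Moshe (2021) characterizes identification of linear models with several mismeasured regressors and notes that the nonlinear case is open. Support restrictions have been used to recover the variance of a normal error (Schwarz and Van Bellegem 2010; Bertrand, Van Keilegom, and Legrand 2019).

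The closest result with an arbitrary error law is that of Gassiat, Le Corff, and Lehéricy (2022). They identify a multivariate signal whose two blocks satisfy a dependence condition, provided that its tails are lighter than normal. They need no moment restriction, but their tail condition excludes gamma, Pareto, half-normal and lognormal regressors. Neither their result nor ours contains the other.

We show that the single equation in Assumption 1 is enough when the regressors are bounded below, as incomes, doses and Tobin's $q$ are. The bound need not be known. The result requires regularity near the bound and a curvature condition that can be read off $m$ and $\Psi$. It covers linear and nonlinear regressions, heteroscedastic and discrete outcomes, and several regressors with dependent errors. It places no condition on the zeros or the decay of any characteristic function.

## 2. IDENTIFICATION RESULT

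We write $|u|$ for the sum of the absolute values of the coordinates of $u$. A function is *smooth* on a set if it is the restriction of a $C^\infty$ function. "Near 0" always refers to the orthant $[0,\infty)^d$.

**Assumption 2.** There is a $c\in\mathbb R^d$ such that $u=x^*-c$ has a distribution $\mu$ whose support $\mathcal U$ lies in $[0,\infty)^d$, contains all points near 0, and satisfies $\theta\,\mathcal U\subset\mathcal U$ for $0\le\theta\le1$. The function $M(u)=m(c+u)$ is continuous on $\mathcal U$ and smooth near 0.

For $d=1$, the support is an interval with a finite lower endpoint. A regressor bounded above is handled by changing its sign.

**Assumption 3.** Near 0, $\mu$ has density $w(u)\prod_{i=1}^d u_i^{\alpha_i-1}/\Gamma(\alpha_i)$, where each $\alpha_i>0$, $w$ is smooth, and $w(0)>0$.

The exponents and $w$ are unknown. Gamma, beta and Pareto laws qualify, as does any smooth positive density truncated to an orthant or a box. The regressors may be dependent. Away from the corner, $\mu$ need not have a density.

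To measure curvature, let $B=M'(0)$, let $\Psi''[\cdot,\cdot]$ be the Hessian of $\Psi$ at $M(0)$, and put
$$H(u)=\Psi''[Bu,Bu],\qquad D(u)=\nabla\Psi(M(u))\cdot\{M(0)-M(u)\}.$$
Thus $D(u)$ is the rate at which the restriction is violated when units at $u$ are mixed with a few units from the corner. Since $\Psi\circ M$ is constant, $D(u)=-H(u)/2+O(|u|^3)$.

**Assumption 4.** (i) $H(u)\ne0$ for all nonzero $u\in[0,\infty)^d$. (ii) $D(u)\neq0$ for all nonzero $u\in\mathcal U$, with the following exception when $d=1$. A zero is allowed at an interior point $u_0$ of $\mathcal U$ near which $M$ is smooth and $\mu$ has a smooth density, provided that either

- $D'(u_0)\ne0$, or
- $M(u_0)=M(0)$ and $\Psi''[M'(u_0),M'(u_0)]\ne0$.

Under constant variance, $D(u)=\{g(c+u)-g(c)\}^2$. The exception then lets a scalar regression oscillate and cross its initial level repeatedly. Section 4 works out other cases.

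A quantity is *identified* if it is the same in any two models that satisfy the stated assumptions, with the same $T$ and $\Psi$, and give the same distribution of $(x,y)$.

**Theorem 1.** *Let Assumptions 1–4 hold.*

1. *The distribution $\mu$ and the function $M$ on $\mathcal U$ are identified.*
2. *Suppose also that $c$ is known, or that $E|x|<\infty$ and $E[\Delta x]=0$. Then the distribution of $x^*$, the function $m$ on its support, and the distribution of $\Delta x$ are identified.*
3. *If, in addition, $\Delta x$ is independent of $(x^*,y)$, then the joint distribution of $(x^*,y)$ is identified.*

By part 3, one restriction on a few moments recovers all conditional quantiles of the outcome, although these are otherwise unrestricted.

If the conditional moments are analytic, as in most parametric specifications, much less is needed. Let $e_1,\dots,e_d$ be the coordinate vectors.

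**Theorem 2.** *Let Assumptions 1 and 2 hold, with $H(e_i)\ne0$ for every $i$. Suppose that either $d=1$ or Assumption 3 holds. Then $M(0)$ and all derivatives of $M$ at 0 are identified. If $M$ is also required to be real analytic on a neighborhood of $\mathcal U$, then two observationally equivalent models have the same $M$ on the intersection of their supports.*

Thus an analytic $m$ is identified when $c$ is known, and up to a shift of its argument otherwise. For $d=1$ the regressor may have any distribution whose support is an interval bounded below, including a lognormal or zero-inflated one. For $d>1$ the slopes may have different signs. Theorem 2 does not assert that $\mu$ is identified.

The idea behind both theorems is simple. The vector $m(x^*)$ lies on a curved surface, and averaging over $x^*$ moves it off that surface. This is why measurement error creates heteroscedasticity (Chesher 1991). The difficulty is that neither of two candidate error laws need be a convolution factor of the other. One model is then not an average of the other, and Jensen's inequality does not apply. The lower bound supplies a substitute, because it makes the relation between the two models one-sided, as in a Volterra equation.

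The proof of Theorem 1, given in the Appendix, has four steps.

1. We eliminate the error law and obtain a convolution identity between the two latent models.
2. We use the restriction to show that they agree to infinite order at the corner.
3. We show that convolution with $\mu$ can be inverted near the corner, with bounds.
4. We show that the region on which the models agree can always be enlarged.

## 3. ESTIMATION

For a measure $\nu$ on the orthant, write $\hat\nu(t)=\int e^{-t\cdot u}\nu(du)$. Let $M\mu$ denote the vector measure with density $M$ relative to $\mu$. Given an iid sample, set
$$\varphi_n(\xi)=\frac1n\sum_{j=1}^n e^{\mathrm i\xi\cdot x_j},\qquad \psi_n(\xi)=\frac1n\sum_{j=1}^nT(y_j)e^{\mathrm i\xi\cdot x_j}.$$
For a candidate $\vartheta=(\mu,M)$, define
$$Q_n(\vartheta)=\int_{[-1,1]^d}\big\|\psi_n(\xi)\,\hat\mu(-\mathrm i\xi)-\varphi_n(\xi)\,\widehat{M\mu}(-\mathrm i\xi)\big\|^2d\xi .$$
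Neither $c$ nor the error law appears in $Q_n$. Cross-multiplying to remove an unknown convolution factor is familiar from blind channel identification (Xu et al. 1995), and Gassiat et al. (2022) use a related contrast.

Let $\Theta$ be a compact metric space of pairs $(\mu,M)$ that satisfy Assumptions 2–4 and make $\Psi\circ M$ constant. Assume that $(1+|u|)\mu$ and $M\mu$ are finite measures depending continuously on $\vartheta$ in total variation.

**Theorem 3.** *Let Assumption 1 hold, with true value $\vartheta_0\in\Theta$, $E|T(y)|^2<\infty$, $E|x|<\infty$ and $E[\Delta x]=0$. Let $\Theta_n\subset\Theta$ satisfy $\operatorname{dist}(\vartheta_0,\Theta_n)\to0$, and let $\vartheta_n=(\mu_n,M_n)$ minimize $Q_n$ over $\Theta_n$ up to $o_p(1)$. Then $\vartheta_n\to\vartheta_0$ and $n^{-1}\sum_jx_j-\int u\,d\mu_n\to c$ in probability.*

The problem includes deconvolution, so convergence may be slow. We make no claim about rates.

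## 4. EXAMPLES

### 4.1 Models That Are Identified

We maintain Assumptions 1–3 and verify Assumption 4. Write $g_0=g(c)$.

*Variance functions.* Let $y$ have conditional mean $g(x^*)$ and conditional variance $\phi\,v(g(x^*))$. Here $v$ is known, positive, smooth and convex on an open interval, and $\phi\ge0$ is unknown. This includes constant variance and the quasi-Poisson and gamma specifications.

Take $T(y)=(y,y^2)$ and $\Psi(m)=(m_2-m_1^2)/v(m_1)$. With $h(a)=a^2+\phi v(a)$,
$$D=\frac{h(g_0)-h(g)-h'(g)(g_0-g)}{v(g)},\qquad H(u)=-\frac{h''(g_0)}{v(g_0)}\{\nabla g(c)\cdot u\}^2 .$$
Since $h''\ge2$, Assumption 4 holds under the following condition.

> (G) The partial derivatives of $g$ at $c$ are all positive or all negative, and $g\ne g_0$ elsewhere on the support. When $d=1$, $g$ may return to $g_0$ at interior points where $g'\neq0$ and near which $g$ and the density are smooth.

Theorem 2 needs only that no partial derivative of $g$ vanish at $c$.

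*Ordered responses.* Let $y\in\{0,1,2\}$, with
$$m_1=P(y=0\mid x^*)=F(-g(x^*)),\qquad m_2=P(y\le1\mid x^*)=F(\zeta-g(x^*)).$$
Here $F$ is the normal or logistic distribution function, and $g$ and $\zeta>0$ are unknown. Take $\Psi(m)=F^{-1}(m_2)-F^{-1}(m_1)$.

The restriction reads $m_2=h(m_1)$, where $h'=F'(\zeta-g)/F'(-g)$. Because $(\ln F')''<0$, the derivative $h''$ never vanishes. As above, $D$ is a nonzero multiple of $h(m_1(c))-h(m_1)-h'(m_1)\{m_1(c)-m_1\}$. Hence (G) again suffices.

*Unknown heteroscedasticity.* Let $d=1$. Suppose that $y$ has unknown conditional mean $g(x^*)$, unknown conditional standard deviation $\sigma(x^*)>0$, and unknown constant skewness $\varsigma$. This includes every model $y=g(x^*)+\sigma(x^*)\varepsilon$ with $\varepsilon$ independent, standardized and possessing a third moment.

Take $T(y)=(y,y^2,y^3)$ and let $\Psi$ be the skewness. With $\sigma_0=\sigma(c)$ and $\delta=g_0-g$, differentiation gives
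$$\sigma^3D=\delta^3+3\delta(\sigma_0^2-\sigma^2)+\varsigma\{(\sigma_0-\sigma)^2(\sigma_0+\sigma/2)-\tfrac32\sigma\delta^2\}.$$
Assumption 4(i) becomes
$$4g'\sigma'+\varsigma(\sigma'^2-g'^2)\ne0\quad\text{at }c.$$
If $g$, $\sigma$ and the density are smooth in the interior, Assumption 4(ii) holds when all other zeros of $D$ are interior and simple. For symmetric errors, the condition at $c$ is $g'\sigma'\ne0$, so heteroscedasticity is itself the source of identification.

### 4.2 What Cannot Be Dropped

*The restriction.* Take $T(y)=y$ and $\Psi\equiv0$. Let $x^*$ be standard exponential, and let $g$ be smooth, bounded and strictly increasing. Suppose that $\Delta x$ has an independent summand $A-E[A]$, where $A$ is 0 with probability $1/2$ and uniform on $[1,2]$ otherwise.

Moving this summand into the regressor gives an equivalent model that satisfies Assumptions 1–3. Its function $M$ is $E[g(x^*)\mid x^*+A=u]$, which equals $g(u)$ for $u\le1$ and is smaller for $u>1$. So the number of restrictions cannot be reduced to zero.

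*The lower bound.* The linear normal model shows that the bound cannot be removed. Nonlinearity does not replace it, even under full independence. Let $(x,y)$ have density $e^{y-x}\,1\{y<-e^{-x}\}$, and let $\mathcal E$ denote a standard exponential variable independent of the regressor. Factoring the density in the two possible orders gives two representations:

- $x=x^*$ and $y=(-1-e^{-x^*})+(1-\mathcal E)$, where $e^{-x^*}$ is standard exponential;
- $x=\tilde x^*+(\mathcal E-1)$ and $y=-e^{1-\tilde x^*}$, where $e^{1-\tilde x^*}$ is gamma with shape 2.

Adding independent normal noise to $x$ and $y$ makes all errors nondegenerate. Both models satisfy the assumptions of Schennach and Hu (2013), so the list of exceptions in their Theorem 1 is incomplete as stated. We do not use that theorem.

*The common sign of the slopes.* Let $d=2$, with independent exponential regressors, $g(x^*)=x_1^*-x_2^*$ and constant variance. Suppose that $\Delta x$ has an independent summand $A-E[A]$, where $A$ is equally likely to be $(0,0)$ or $(1,1)$. Moving it into the regressor changes $\mu$ and leaves $g$ unchanged. Under the hypotheses of Theorem 2 alone, $\mu$ is therefore not identified.

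## 5. CONCLUSION

For regressors that are bounded below and regular at the bound, one suitably curved conditional moment restriction identifies a nonparametric errors-in-variables model without side information. Such restrictions are already part of ordinary regression, quasi-likelihood and ordered response models. Two questions remain open: the attainable convergence rates, and identification of nonanalytic regressions on several variables whose slopes at the corner have different signs.

## APPENDIX: PROOFS

Tildes denote a second, observationally equivalent model. The letter $C$ denotes a constant that may change from line to line.

### A.1 Eliminating the Error

We use the following uniqueness property: *a finite complex measure on the orthant whose Fourier transform vanishes on a nonempty open set is zero.* Indeed, in each variable the transform is the continuous boundary value of a function holomorphic in the upper half-plane. By Schwarz reflection, such a function is zero if it vanishes on a boundary interval. Apply this to one variable at a time.

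Let $\chi$ be the characteristic function of $\Delta x$. Model 1 and Assumption 1 give
$$E[e^{\mathrm i\xi\cdot x}]=e^{\mathrm i\xi\cdot c}\chi(\xi)\hat\mu(-\mathrm i\xi),\qquad E[T(y)e^{\mathrm i\xi\cdot x}]=e^{\mathrm i\xi\cdot c}\chi(\xi)\widehat{M\mu}(-\mathrm i\xi).$$
Near $\xi=0$, the ratio of these observable functions is $\widehat{M\mu}/\hat\mu$. Cross-multiplication and the uniqueness property yield
$$(M\mu)*\tilde\mu=\mu*(\tilde M\tilde\mu).\tag{A.1}$$
The proofs of Theorem 1(1) and Theorem 2 use observational equivalence only through (A.1).

By (A.1), the function $R(t)=\widehat{M\mu}(t)/\hat\mu(t)$, $t\in(0,\infty)^d$, is common to both models. It is the mean of $M$ under the law proportional to $e^{-t\cdot u}\mu(du)$. As $t=s\theta$ with $\theta$ fixed and $s\to\infty$, it tends to $M(0)$. Hence $M(0)=\tilde M(0)$.

After translating $T$ and $\Psi$, we may assume that
$$M(0)=\tilde M(0)=0,\qquad \Psi\circ M=0,\qquad \Psi\circ\tilde M=0.$$
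Taylor expansion then gives
$$\nabla\Psi(0)\cdot M(u)=-\tfrac12H(u)+O(|u|^3),\qquad \nabla\Psi(M(u))\cdot M(u)=\tfrac12H(u)+O(|u|^3).\tag{A.2}$$

Identity (A.1) is unchanged if $\tilde\mu$ is multiplied by a positive constant. Under Assumption 3, we choose this constant so that $\tilde w(0)=w(0)$. Put
$$\rho_0=\tilde\mu-\mu,\qquad \rho=\tilde M\tilde\mu-M\mu .$$
Then (A.1) becomes
$$\mu*\rho=(M\mu)*\rho_0 .\tag{A.3}$$

### A.2 Agreement at the Corner

**Lemma 1.** *Let both models satisfy Assumptions 1–3 and $H(e_i)\neq0$ for all $i$. Then $\tilde\alpha=\alpha$, and $\tilde w-w$ and $\tilde M-M$ vanish to infinite order at 0.*

*Proof.* Let $\pi_\alpha$ have density $\prod_i u_i^{\alpha_i-1}/\Gamma(\alpha_i)$. Its Laplace transform is $G(t)=\prod_it_i^{-\alpha_i}$.

If $P$ is a homogeneous polynomial of degree $n$, then $P\pi_\alpha$ has transform $Gq_P$, where $q_P$ is a homogeneous polynomial of degree $n$ in $1/t_1,\dots,1/t_d$. Each monomial $u^j$ is sent to a positive multiple of $t^{-j}$, so $P\mapsto q_P$ is injective. If a finite measure $\nu$ equals $\{P+O(|u|^{n+1})\}\pi_\alpha$ near 0, then for each fixed $\theta\in(0,\infty)^d$,
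$$\hat\nu(s\theta)=G(s\theta)\{q_P(s\theta)+O(s^{-n-1})\}.\tag{A.4}$$
All transforms below are evaluated at $t=s\theta$ with $s\to\infty$.

Write $b_i=Be_i$ and $H_{ij}=\Psi''[b_i,b_j]$, and let $H(\partial)=\sum_{i,j}H_{ij}\partial_i\partial_j$ act in $t$. By (A.2) and (A.4),
$$R=\sum_i\frac{\alpha_ib_i}{t_i}+O(s^{-2}),\qquad \nabla\Psi(0)\cdot R=-\frac{H(\partial)G}{2G}+O(s^{-3}).\tag{A.5}$$
Consequently,
$$\Psi(R)=-\tfrac12\sum_i\alpha_iH_{ii}\,t_i^{-2}+O(s^{-3}).$$
Thus $\alpha_ib_i$ and $\alpha_iH_{ii}\ne0$ are common to both models. So is $\alpha_i=\Psi''[\alpha_ib_i,\alpha_ib_i]/(\alpha_iH_{ii})$.

Now suppose that $\tilde w-w=P+O(|u|^{n+1})$, with $P$ homogeneous of degree $n\ge1$ and possibly zero. This holds for $n=1$. We show that $\tilde M-M=O(|u|^{n+1})$ and $P=0$, which proves the lemma by induction. Write $q=q_P$.

By (A.3), $\hat\rho=R\hat\rho_0=G\cdot O(s^{-n-1})$. By (A.4) and injectivity, the density of $\rho$ relative to $\pi_\alpha$ has the form
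$$\tilde M\tilde w-Mw=P_1+O(|u|^{n+2}),$$
where $P_1$ is homogeneous of degree $n+1$. By (A.5), the transform of $P_1\pi_\alpha$ is $-q\sum_jb_j\partial_jG$. The identity
$$(\tilde M-M)\tilde w=(\tilde M\tilde w-Mw)-M(\tilde w-w)\tag{A.6}$$
shows that $\tilde M-M=O(|u|^{n+1})$.

Since $\Psi(\tilde M)=\Psi(M)$, we have $\nabla\Psi(M)\cdot(\tilde M-M)=O(|u|^{2n+2})=O(|u|^{n+3})$. Take the inner product of (A.6) with $\nabla\Psi(M)$ and use (A.2):
$$\nabla\Psi(0)\cdot(\tilde M\tilde w-Mw)+\Psi''[Bu,P_1]-\tfrac12H(u)P=O(|u|^{n+3}).$$
The first term is the density of $\nabla\Psi(0)\cdot\rho$, whose transform is $(\nabla\Psi(0)\cdot R)\hat\rho_0$. Multiplication by $u_i$ corresponds to $-\partial_i$. Comparing terms of order $Gs^{-n-2}$ therefore gives
$$0=-\tfrac12qH(\partial)G+\sum_{i,j}H_{ij}\partial_i(q\,\partial_jG)-\tfrac12H(\partial)(qG)=-\tfrac12G\,H(\partial)q .$$

Suppose that $q$ has degree $k\ge1$ in $1/t_i$. The coefficient of $t_i^{-k-2}$ in $H(\partial)q$ is then $k(k+1)H_{ii}$ times the coefficient of $t_i^{-k}$ in $q$, which is nonzero. This is impossible. Hence $q$ is constant and, being homogeneous of degree $n\geq 1$, is zero. ∎

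### A.3 Local Division

Fix $\epsilon_0>0$ so small that $M$ is smooth and Assumption 3 holds, with $w>0$, on $\{|u|\le\epsilon_0\}$. Distributions supported in the orthant can always be convolved. The restriction of the result to $\{u_1+\dots+u_d<a\}$ depends only on the restrictions of the factors to that set.

Let $\Sigma$ be this set for $a=\epsilon_0$. For a finite measure $\ell$ on $\Sigma$ supported in the orthant, put
$$\|\ell\|_s=\int_\Sigma e^{-s|u|}\,d|\ell|.$$
For each $s>0$, these measures form a Banach algebra under convolution restricted to $\Sigma$. Moreover,
$$\big\||u|\,\ell\big\|_s\le(2/s)\|\ell\|_{s/2}.\tag{A.7}$$

**Lemma 2.** *There is a distribution $\iota$ supported in the orthant such that $\iota*\mu=\delta_0$ on $\Sigma$. If $W$ is smooth on $\{|u|\le\epsilon_0\}$ and $W=O(|u|^k)$, then $\ell_W=\iota*(W\mu)$ is a finite measure on $\Sigma$, and $\|\ell_W\|_s=O(s^{-k})$ as $s\to\infty$.*

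*Proof.* Choose an integer $p>\max_i\alpha_i$. Let $\pi'=\pi_{(p-\alpha_1,\dots,p-\alpha_d)}$ and $\iota_0=\partial_1^p\cdots\partial_d^p\pi'$, so that $\iota_0*\pi_\alpha=\delta_0$.

On the orthant, $\pi'*(W\pi_\alpha)$ has density
$$\prod_i\frac{u_i^{p-1}}{(p-1)!}\;E[W(\beta_1u_1,\dots,\beta_du_d)],$$
where the $\beta_i$ are independent Beta$(\alpha_i,p-\alpha_i)$ variables. The expectation is smooth in $u$. Differentiating $p$ times in each variable therefore produces a finite measure on $\Sigma$, namely $\ell^0_W=\iota_0*(W\pi_\alpha)$.

Let $I_i$ be Lebesgue measure on the $i$th positive half-axis. We have $u_i\pi_\alpha=\alpha_iI_i*\pi_\alpha$, and multiplication by $u_i$ obeys the product rule for convolutions. Hence
$$\ell^0_{u_iW}=u_i\ell^0_W+\alpha_iI_i*\ell^0_W .$$
By (A.7) and $\|I_i\|_s\le1/s$, each factor $u_i$ gains a factor $O(1/s)$. If $W=O(|u|^k)$, Taylor's formula gives $W=\sum_{|j|=k}u^jW_j$ with smooth $W_j$. Thus $\|\ell^0_W\|_s=O(s^{-k})$.

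In particular, $\|\ell^0_w-w(0)\delta_0\|_s=O(1/s)$. A Neumann series gives an inverse of $\ell_w^0$ whose norm stays bounded as $s\to\infty$. Set $\iota=(\ell^0_w)^{-1}*\iota_0$. Then $\ell_W=(\ell_w^0)^{-1}*\ell^0_{Ww}$ on $\Sigma$, and both claims follow. ∎

### A.4 Proof of Theorem 1

Let $\tau$ be the supremum of those $a\ge0$ for which $\rho_0$ and $\rho$ vanish on $\{|u|<a\}$. Suppose that $\tau<\infty$. For small $\epsilon\le\epsilon_0$, set
$$S=\{u\in[0,\infty)^d:\tau\le|u|<\tau+\epsilon\},\qquad z=|u|-\tau,\qquad n_k(s)=\int_Sz^ke^{-sz}\,d|\rho_0|.$$

Convolve (A.3) with $\iota$. Since $\rho$ and $\rho_0$ are supported in $\{|u|\ge\tau\}$, we obtain
$$\rho=\ell_M*\rho_0\quad\text{on }S.$$
It therefore suffices to prove that $\rho_0=0$ on $S$, for this contradicts the definition of $\tau$.

We have $M=O(|u|)$ and, by (A.2), $\nabla\Psi(0)\cdot M=O(|u|^2)$. Lemma 2 and (A.7) give, for large $s$,
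$$\int_Se^{-sz}\,d|\rho|\le\frac{Cn_0}{s},\tag{A.8}$$
$$\int_Sze^{-sz}\,d|\rho|+\int_Se^{-sz}\,d|\nabla\Psi(0)\cdot\rho|\le C\Big(\frac{n_1}s+\frac{n_0}{s^2}\Big).\tag{A.9}$$

The restriction provides a bound in the other direction. Extend $M$ by $\tilde M$ on $\tilde{\mathcal U}\setminus\mathcal U$, and extend $\tilde M$ by $M$ on $\mathcal U\setminus\tilde{\mathcal U}$. This does not change $\rho$. On the union of the supports, define
$$L(u)=\int_0^1\nabla\Psi\big(M(u)+\theta\{\tilde M(u)-M(u)\}\big)\,d\theta .$$
This function is bounded on $S$, and $L\cdot(\tilde M-M)=\Psi(\tilde M)-\Psi(M)=0$. Since $\rho-M\rho_0=(\tilde M-M)\tilde\mu$, it follows that
$$(L\cdot M)\,\rho_0=L\cdot\rho .\tag{A.10}$$

If $\tau>0$, the two supports, and the functions $M$ and $\tilde M$, agree on $\{|u|<\tau\}$. By star-shapedness and continuity, they also agree on $\{|u|=\tau\}$. In particular, $D=\tilde D$ there. We distinguish three cases.

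*Case 1: $\tau>0$, and $D$ has no zero on $\mathcal U\cap\{|u|=\tau\}$.* Consider any sequence in $\mathcal U\cup\tilde{\mathcal U}$ that converges to a point $u_0$ with $|u_0|=\tau$. Along it, both $M$ and $\tilde M$ tend to $M(u_0)$, so $L\cdot M\to-D(u_0)\ne0$. By compactness, $|L\cdot M|$ is bounded away from zero on $S\cap(\mathcal U\cup\tilde{\mathcal U})$ when $\epsilon$ is small.

Then (A.10) and (A.8) give $n_0\le Cn_0/s$. Taking $s$ large shows that $\rho_0=0$ on $S$.

In the two remaining cases, either $\tau=0$, or $d=1$ and $\tau$ is an exceptional zero in Assumption 4(ii) for both models. Both supports then contain $S$, and for every $k$,
$$\tilde M-M=O(z^k)\ \text{ on }S,\qquad n_0(s)=O(s^{-k}).\tag{A.11}$$
For $\tau=0$, this is Lemma 1. For $\tau>0$, it holds because the two densities, and the two functions $M$ and $\tilde M$, are smooth near $\tau$ and agree to its left. Hence $L\cdot M=-D+O(z^k)$ for every $k$.

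*Case 2: $d=1$, $\tau>0$, $D(\tau)=0$ and $D'(\tau)\neq0$.* For small $\epsilon$, we have $|L\cdot M|\ge z/C$ on $S$. By (A.10) and (A.8),
$$s\,n_1\le Cn_0 .\tag{A.12}$$

*Case 3: $\tau=0$, or $d=1$, $M(\tau)=0$ and $\Psi''[M'(\tau),M'(\tau)]\ne0$.* Use (A.2) and Assumption 4(i), or the same expansion at $\tau$. For small $\epsilon$, this gives $|L\cdot M|\ge z^2/C$ on $S$. Also $L=\nabla\Psi(0)+O(z)$. By (A.10) and (A.9),
$$n_2\le C(n_1/s+n_0/s^2).$$
If $n_0>0$, the Cauchy–Schwarz inequality $n_1^2\le n_0n_2$ yields
$$(sn_1/n_0)^2\le C(sn_1/n_0+1).$$
So (A.12) holds in this case as well.

Since $n_0'=-n_1$, inequality (A.12) says that $s^Cn_0(s)$ is nondecreasing for large $s$. By (A.11) it tends to zero. Hence $n_0=0$, and $\rho_0=0$ on $S$.

We conclude that $\tau=\infty$. Thus $\tilde\mu=\mu$, the rescaling constant equals one, and $\tilde M=M$ on $\mathcal U$. This proves part 1.

For part 2, $c$ is either known or equal to $E[x]-\int u\,d\mu$. By the uniqueness property, $\hat\mu(-\mathrm i\xi)\ne0$ on a dense set. The continuous function $\chi$ is therefore determined by $E[e^{\mathrm i\xi\cdot x}]$.

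For part 3, let $A$ be a measurable set of outcomes. For $\xi$ near 0,
$$E[1\{y\in A\}e^{\mathrm i\xi\cdot u}]=\frac{E[1\{y\in A\}e^{\mathrm i\xi\cdot x}]}{e^{\mathrm i\xi\cdot c}\chi(\xi)}.$$
The uniqueness property then determines the measure $P(u\in\cdot\,,\,y\in A)$. ∎

### A.5 Proof of Theorem 2

The last assertion follows from the first by analytic continuation along rays from 0. Under Assumption 3, the first assertion is contained in Lemma 1. It remains to treat $d=1$ without Assumption 3.

*Step 1: Estimates under exponential tilting.* Fix a small $\epsilon$ such that both supports contain $[0,\epsilon]$ and $M,\tilde M$ are smooth there. Let $U$ have the law proportional to $e^{-tu}\mu(du)$ on $[0,\epsilon]$. All limits are taken as $t\to\infty$. Let $\kappa_j$ be the cumulants of $U$, and put
$$\lambda=\kappa_1,\qquad Z=U-\lambda,\qquad N_j=E[Z^2(U+\lambda)^{j-2}]\quad(j\ge2).$$

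For every small $\eta>0$, we have $P(U>\eta)=O(e^{-\eta t/2})$, so all $\kappa_j\to0$. The intervals $[0,\eta/4]$ and $[3\eta/4,\eta]$ each have probability at least a constant times $e^{-\eta t}$. One of them is at distance at least $\eta/4$ from $\lambda$. Hence $N_j$ decays more slowly than any exponential. Splitting the expectation at $U=\eta$ gives $N_{j+1}\le(\eta+\lambda)N_j+O(e^{-\eta t/2})$. Therefore
$$N_{j+1}=o(N_j).$$

Note that $U+\lambda\asymp|Z|+\lambda$. By Lyapunov's inequality,
$$\lambda^k\prod_rE|Z|^{p_r}\le N_j\qquad\text{if }k+\sum_rp_r=j\text{ and }\sum_rp_r\ge2 .\tag{A.13}$$
Factoring $U^n-\lambda^n$ shows that
$$\operatorname{Cov}(U,U^n)\asymp N_{n+1}.\tag{A.14}$$

For smooth $W$, define
$$R_k(W)=(-d/dt)^kE[W(U)]=E[W(U)A_k],$$
where $A_k$ is the $k$th derivative at $h=0$ of $\exp(hZ-\sum_{i\ge2}\kappa_ih^i/i!)$. We have $A_1=Z$ and $E[A_k]=0$ for $k\ge1$. For $k\ge2$, we have $|A_k|\le C(Z^2+\kappa_2)$.

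If $W=O(u^n)$ with $n\geq1$, then $|W(U)-W(\lambda)|\le C|Z|(U+\lambda)^{n-1}$. By (A.13),
$$\kappa_2R_0(W)=O(N_{n+2}),\qquad R_1(W)=O(N_{n+1}),\qquad R_k(W)=O(N_{n+2})\quad(k\ge2).\tag{A.15}$$
Likewise, the covariance of two smooth functions of $U$ that vanish at 0 to orders $i$ and $j$ is $O(N_{i+j})$.

Truncation to $[0,\epsilon]$ changes each derivative of $R$ by an exponentially small amount. So (A.1) gives $R_k(M)=\tilde R_k(\tilde M)$, up to an error that is $o(N_j)$ and $o(\tilde N_j)$ for every $j$. We suppress such errors below.

*Step 2: Expansion in cumulants.* Fix $n\ge1$ and write $\kappa=(\kappa_1,\dots,\kappa_{n+1})$. Expand $M(U)$ about $\lambda$ to order $n+1$, and express the moments of $Z$ through cumulants. The Taylor remainder and all cumulants of order above $n+1$ contribute $O(E|Z|^{n+2})$. Thus, for $0\le k\le n$,
$$R_k(M)=P_k(\kappa)+O(N_{n+2}),\tag{A.16}$$
where $P_k$ is a smooth function depending only on $M$, $k$ and $n$. It has the form
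$$P_k(\kappa)=1\{k=0\}M(\kappa_1)+\sum_{\substack{j\ge1\\2\le j+k\le n+1}}\frac{M^{(j)}(\kappa_1)}{j!}\,\kappa_{j+k}+\cdots,$$
where the omitted terms are at least quadratic in $\kappa_2,\dots,\kappa_{n+1}$.

For a curve $W$ with values near 0, define the Jensen gap
$$\mathcal J(W)=E[\Psi(W(U))]-\Psi(E[W(U)]).$$
Since $\Psi\circ M=0$,
$$\mathcal J(M)=-\Psi(R_0(M))=P_*(\kappa)+O(N_{n+2}),\qquad P_*=-\Psi\circ P_0.$$
Moreover, $\mathcal J(M)=\tilde{\mathcal J}(\tilde M)$. The function $P_*$ vanishes when $\kappa_2=\dots=\kappa_{n+1}=0$. By (A.2), its derivative in $\kappa_2$ at the origin is $H/2$, where we now write $b=M'(0)$ and $H=\Psi''[b,b]\ne0$.

Taking $n=1$ gives
$$\{b+o(1)\}\kappa_2=\{\tilde b+o(1)\}\tilde\kappa_2,\qquad \{H+o(1)\}\kappa_2=\{\tilde H+o(1)\}\tilde\kappa_2 .$$
Hence $\kappa_2/\tilde\kappa_2\to r=\tilde H/H$ and $\tilde b=rb$. It follows that $\tilde H=r^2H$, so $r=1$. Thus $\tilde b=b$ and $\tilde\kappa_2\sim\kappa_2$.

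*Step 3: Induction.* Suppose that $W=\tilde M-M=au^n+O(u^{n+1})$, with $n\ge2$. We show that $a=0$. Put
$$\delta_i=\kappa_i-\tilde\kappa_i,\qquad \Delta=\sum_{i=2}^{n+1}|\delta_i|,\qquad N=N_{n+1}+\tilde N_{n+1},\qquad \Lambda=\widetilde{\operatorname{Cov}}(U,U^n).$$
By (A.14), $\Lambda=O(N)$. Apply (A.16), for the same function $M$, under both laws:
$$P_k(\kappa)-P_k(\tilde\kappa)=\tilde R_k(W)+o(N).$$

For $k=0$, the left side is $b\delta_1+o(|\delta_1|)+O(\Delta)$. Multiplying by $\kappa_2$ and using (A.15) gives
$$\kappa_2|\delta_1|=o(\Delta+N).$$
For $k\ge1$, we have $\partial P_k/\partial\kappa_1=O(\kappa_2)$ on the segment from $\tilde\kappa$ to $\kappa$. The mean value theorem and (A.15) therefore give
$$\sum_{j=1}^{n+1-k}\frac{M^{(j)}(0)}{j!}\,\delta_{j+k}=1\{k=1\}\,a\Lambda+o(\Delta+N),\qquad k=1,\dots,n.$$
This system is triangular, with leading coefficient $b\ne0$. Solving it from $k=n$ downward shows first that $\Delta=O(N)$, and then that
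$$\delta_3,\dots,\delta_{n+1}=o(N),\qquad b\,\delta_2=a\Lambda+o(N).\tag{A.17}$$
The same mean value argument, applied to $P_*$, yields
$$\mathcal J(M)-\tilde{\mathcal J}(M)=\tfrac12H\delta_2+o(N).\tag{A.18}$$

The left side of (A.18) also equals $\tilde{\mathcal J}(\tilde M)-\tilde{\mathcal J}(M)$. To evaluate this difference, let $M_\theta=M+\theta W$. Then
$$\frac{d}{d\theta}\tilde{\mathcal J}(M_\theta)=\sum_{l=1}^J\widetilde{\operatorname{Cov}}\big(\partial_l\Psi(M_\theta),W_l\big)+\big\{\tilde E\nabla\Psi(M_\theta)-\nabla\Psi(\tilde EM_\theta)\big\}\cdot\tilde EW .$$
The expression in braces is $O(\tilde\kappa_2)$, so the last term is $o(N)$ by (A.15). By the covariance bound in Step 1, the sum is $\Psi''[b,a]\Lambda+o(N)$. Both estimates are uniform in $\theta\in[0,1]$.

Integrating over $\theta$ and using (A.17) and (A.18), we find
$$\tfrac12H\delta_2=\Psi''[b,a]\Lambda+o(N)=H\delta_2+o(N).$$
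Hence $\delta_2=o(N)$, and so $\Delta=o(N)$ and $a\Lambda=o(N)$.

Finally, apply (A.16) with $k=1$ to the function $u^n$. Since $\Delta$ and $\kappa_2|\delta_1|$ are $o(N)$, we get $\operatorname{Cov}(U,U^n)-\Lambda=o(N)$. By (A.14), $\Lambda\asymp N$. Therefore $a=0$, which completes the induction. ∎

### A.6 Proof of Theorem 3

Define $Q$ by replacing $\varphi_n$ and $\psi_n$ in $Q_n$ with their expectations. The $L^2$ errors of $\varphi_n$ and $\psi_n$ on the cube are $O_p(n^{-1/2})$. The transforms of $\mu$ and $M\mu$ are uniformly bounded over $\Theta$. Hence $\sup_\Theta|Q_n-Q|\to0$ in probability.

The function $Q$ is continuous and $Q(\vartheta_0)=0$. If $Q(\vartheta)=0$, then $\vartheta$ and $\vartheta_0$ satisfy (A.1), because $\chi\neq0$ near the origin. Section A.4 then gives $\vartheta=\vartheta_0$. By compactness, $Q$ is bounded away from zero outside each neighborhood of $\vartheta_0$.

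Since $\inf_{\Theta_n}Q\to0$, we have $Q(\vartheta_n)\to0$ and therefore $\vartheta_n\to\vartheta_0$ in probability. The claim about $c$ follows from the law of large numbers and the continuity of $\int u\,d\mu$ on $\Theta$. ∎

## REFERENCES

Ben-Moshe, D. (2021), "Identification of Linear Regressions With Errors in All Variables," *Econometric Theory*, 37, 633–663.

Ben-Moshe, D., D'Haultfœuille, X., and Lewbel, A. (2017), "Identification of Additive and Polynomial Models of Mismeasured Regressors Without Instruments," *Journal of Econometrics*, 200, 207–222.

Bertrand, A., Van Keilegom, I., and Legrand, C. (2019), "Flexible Parametric Approach to Classical Measurement Error Variance Estimation Without Auxiliary Data," *Biometrics*, 75, 297–307.

Chen, X., Hu, Y., and Lewbel, A. (2009), "Nonparametric Identification and Estimation of Nonclassical Errors-in-Variables Models Without Additional Information," *Statistica Sinica*, 19, 949–968.

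Chesher, A. (1991), "The Effect of Measurement Error," *Biometrika*, 78, 451–462.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303–323.

Geary, R. C. (1942), "Inherent Relations Between Random Variables," *Proceedings of the Royal Irish Academy*, 47A, 63–76.

Lewbel, A. (1997), "Constructing Instruments for Regressions With Measurement Error When No Additional Data Are Available, With an Application to Patents and R&D," *Econometrica*, 65, 1201–1213.

——— (2012), "Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models," *Journal of Business & Economic Statistics*, 30, 67–80.

Reiersøl, O. (1950), "Identifiability of a Linear Relation Between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Schennach, S. M., and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

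Schwarz, M., and Van Bellegem, S. (2010), "Consistent Density Deconvolution Under Partially Known Error Distribution," *Statistics & Probability Letters*, 80, 236–241.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995), "A Least-Squares Approach to Blind Channel Identification," *IEEE Transactions on Signal Processing*, 43, 2982–2993.
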